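\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\corr}{corr}
\newcommand{\PhiN}{\Phi^{\mathrm{NN}}}
\newcommand{\rthr}{\rho_{\mathrm{thr}}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\res}{\boldsymbol{r}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\title{A Martingale-Free Proof of FDR Control for\\ Sparse Financial Index Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The T-Rex selector with nearest neighbors penalization builds sparse index tracking portfolios at a prescribed false discovery rate (FDR). The existing proof of its FDR control theorem spans three papers and combines a backward super-martingale, optional stopping, and a stochastic dominance assumption. We replace all three by one telescoping sum. The new proof bounds the false discovery proportion itself, applies to every group design, and allows for data-dependent parameters. It uses one-sided versions of the other two assumptions of the T-Rex theory, carried over to the penalized selector. The original statement omits these assumptions. Two counterexamples show that it is false without them and that it is not enough to impose them on the unpenalized selector.
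\end{abstract}

\section{Introduction}
\label{sec:intro}
Sparse index tracking replicates a financial index with a small number of its stocks. Machkour, Palomar, and Muma~\cite{tracking} choose these stocks by controlling the false discovery rate (FDR)~\cite{bh}. Their method adds a nearest neighbors (NN) penalty to the \textit{T-Rex} selector~\cite{trex}, within the dependency-aware framework of~\cite{da}. Their main result, Theorem~1 in~\cite{tracking}, states that its FDR does not exceed the target level $\alpha$.

To our knowledge, the martingale argument of~\cite{trex} is the only existing route to this result, and recent extensions of the selector (e.g.,~\cite{virtual}) still refer to it. The proof in~\cite{tracking}
\begin{enumerate}
\item asserts a backward super-martingale property by analogy with Lemma~1 in~\cite{da}, which is itself obtained by analogy with Lemma~5 in~\cite{trex},
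\item applies the optional stopping theorem, and
\item reduces the remaining expectation to a bound in~\cite{trex} that requires a stochastic dominance assumption.
\end{enumerate}
It thereby relies on Assumptions~1--3 in~\cite{trex}, although~\cite{tracking} neither lists them nor says how they carry over to the penalized selector.

In this work, we simplify the proof and clarify its hypotheses by
\begin{enumerate}
\item stating one-sided versions of Assumptions~1 and~3 for the penalized selector and discarding Assumption~2,
\item proving in a few lines that the false discovery proportion (FDP) is then at most $\alpha$ almost surely, for all parameters admitted in~\cite{tracking}, and
\item showing by counterexamples that such hypotheses are unavoidable.
\end{enumerate}
Thus, we prove the theorem with its assumptions made explicit. We do not prove its literal, assumption-free wording, which is false.

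Our argument takes two ingredients from the \textit{T-Rex} literature: the evaluation of the estimator's weights in the proof of Theorem~1 in~\cite{trex}, and the fact that penalization only lowers relative occurrences~\cite{da,tracking}. Bounding false selections through the total selection frequency of the null variables is familiar from stability selection~\cite{stability} and derandomized knockoffs~\cite{derand}. The new observation is that each weight dominates the denominator next to it, so that the estimator is bounded below by a telescoping sum.

\textit{Organization}: Section~\ref{sec:selector} recalls the selector. Section~\ref{sec:proof} contains the assumptions and the proof, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{The T-Rex Selector With NN Penalization}
\label{sec:selector}
Consider the linear model $\y=\X\boldsymbol{w}+\beps$ with $\X=[\x_1\cdots\x_p]\in\mathbb{R}^{n\times p}$. Let $\Z\coloneqq\{j:w_j=0\}$ be the set of null variables and $p_0\coloneqq|\Z|$. Each of $K$ random experiments appends $L$ independent standard normal dummy vectors to $\X$ and runs a forward selection method, by default \textit{LARS}~\cite{lars} on the standardized columns, until $T\leq L$ dummies have entered.

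The relative occurrence $\Phi_t(j)$, $t=1,\ldots,T$, is the fraction of experiments that contain variable $j$ when the $t$th dummy enters, and $\Phi_0(j)\coloneqq0$. As in~\cite{trex}, $K\to\infty$ means that these fractions are replaced by their almost sure limits. We suppress the dependence on $L$ and on the correlation threshold $\rthr\in[0,1]$.

The NN groups of~\cite{tracking} are
\begin{equation*}
\Gr(j)\coloneqq\{j'\neq j:|\corr(\x_j,\x_{j'})|\geq\rthr\}.
\end{equation*}
The penalty factor is $\Psi_t(j)\coloneqq1/2$ if $\Gr(j)=\varnothing$, and otherwise
\begin{equation*}
\Psi_t(j)\coloneqq\Big(2-\min_{j'\in\Gr(j)}|\Phi_t(j)-\Phi_t(j')|\Big)^{-1}.
\end{equation*}
Hence, the penalized relative occurrences satisfy
\begin{equation}
0\leq\PhiN_t(j)\coloneqq\Psi_t(j)\,\Phi_t(j)\leq\Phi_t(j)\leq1.
\label{eq:penalty}
\end{equation}
At a voting threshold $\nu\in[0.5,1)$, the selected variables and the selected null variables are
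\begin{equation*}
\Ah(\nu)\coloneqq\{j:\PhiN_T(j)>\nu\},\quad \Ah^0(\nu)\coloneqq\Ah(\nu)\cap\Z.
\end{equation*}
The number of false discoveries $V(\nu)\coloneqq|\Ah^0(\nu)|$ is estimated by
\begin{align}
\Vh(\nu)&\coloneqq\sum_{j\in\Ah(\nu)}\big(1-\PhiN_T(j)\big)+\Vh'(\nu),
\label{eq:Vhat}\\
\Vh'(\nu)&\coloneqq\sum_{t=1}^{T}c_t\,
\frac{\sum_{j\in\Ah(\nu)}\Delta\PhiN_t(j)}{\sum_{j\in\Ah(0.5)}\Delta\PhiN_t(j)},
\label{eq:Vprime}
\end{align}
where
\begin{equation*}
c_t\coloneqq\frac{p-\sum_{q=1}^{p}\PhiN_t(q)}{L-t+1}
\end{equation*}
and $\Delta$ denotes the increment from step $t-1$ to step $t$. Throughout, a fraction with denominator zero is read as zero. With $R(\nu)\coloneqq|\Ah(\nu)|$, let
\begin{equation*}
\FDP(\nu)\coloneqq\frac{V(\nu)}{1\vee R(\nu)},\quad
\widehat{\FDP}(\nu)\coloneqq\frac{\Vh(\nu)}{1\vee R(\nu)},
\end{equation*}
where $\vee$ is the maximum. For a target level $\alpha\in[0,1]$, the selector outputs $\Ah(v)$ with
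\begin{equation}
v\coloneqq\inf\{\nu\in[0.5,1):\widehat{\FDP}(\nu)\leq\alpha\},
\label{eq:v}
\end{equation}
and $\FDR\coloneqq\mathbb{E}[\FDP(v)]$. If no threshold is feasible, nothing is selected and the FDP is zero. Theorem~1 in~\cite{tracking} asserts that $\FDR\leq\alpha$ if $K\to\infty$ and $\Vh'(v)>0$.

\section{Proposed: FDR Control by Telescoping}
\label{sec:proof}
We first state the assumptions and trace them to~\cite{trex}. We then prove the theorem and list its consequences.

\subsection{Assumptions}
The assumptions in~\cite{trex} are written in terms of $\Phi$. To apply them to the penalized selector, one may keep $\Phi$, or one may substitute $\PhiN$ for $\Phi$, as the proof of Lemma~1 in~\cite{da} does. We treat both readings at once. Let $F$ stand for either $\Phi$ or $\PhiN$, and define
\begin{gather*}
\mu\coloneqq\frac{p_0}{L+1},\qquad
c_t^0\coloneqq\frac{p_0-\sum_{q\in\Z}F_t(q)}{L-t+1},\\
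N_t(\nu)\coloneqq\sum_{j\in\Ah^0(\nu)}\Delta F_t(j).
\end{gather*}

\noindent\textbf{(A1)} For $t=1,\ldots,T$, the increments $\Delta F_t(j)$, $j\in\Z$, are nonnegative and their sum is at most $\mu$.

\smallskip
\noindent\textbf{(A2)} The estimator~\eqref{eq:Vprime} is at least as large as its counterpart computed from the null variables, i.e.,
\begin{equation}
\Vh'(v)\geq\sum_{t=1}^{T}c_t^0\,\frac{N_t(v)}{N_t(0.5)}.
\label{eq:A2}
\end{equation}

Condition (A2) is the formula of Assumption~3 in~\cite{trex}, applied to the present estimator and selected sets, with equality relaxed to an inequality.

Condition (A1) is what we retain of Assumption~1 and Corollary~1 in~\cite{trex}. There, the numbers of null variables included at step $t$ are i.i.d.\ across the experiments and negative hypergeometric. That is, they are distributed as the number of nulls ahead of the $t$th dummy in a uniformly random ordering of $p_0$ nulls and $L$ dummies. Each null is equally likely to lie in any of the $L+1$ gaps formed by the dummies, so the mean is $t\mu$. The strong law of large numbers gives $\sum_{j\in\Z}\Phi_t(j)=t\mu$ as $K\to\infty$. Since \textit{LARS} never drops a variable, (A1) follows for $F=\Phi$. For methods that can drop variables, the nonnegativity in (A1) has to be assumed.

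Under either reading, one of the two conditions is more than a restatement of its unpenalized version: (A2) if $F=\Phi$, and (A1) if $F=\PhiN$ and $T\geq2$. Proposition~\ref{prop:transfer} shows that some such condition is needed by any proof.

Assumption~2 in~\cite{trex}, which requires $V(\nu)$ to be stochastically dominated by the negative hypergeometric count at step $T$, is not used. Neither is the condition $\Vh'(v)>0$.

\subsection{FDR Control}
\begin{thm}[FDR control]
\label{thm:main}
Let $K\to\infty$, and let $(v,\rthr,T,L)\in[0.5,1)\times[0,1]\times\{1,\ldots,L\}\times\mathbb{N}_+$ be any quadruple that satisfies~\eqref{eq:v}. Suppose that (A1) and (A2) hold almost surely, both with $F=\Phi$ or both with $F=\PhiN$. Then
\begin{equation*}
\FDP(v)\leq\widehat{\FDP}(v)\leq\alpha\quad\text{almost surely}
\end{equation*}
and, in particular, $\FDR\leq\alpha$.
\end{thm}

\begin{proof}
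Summing (A1) over the first $t$ steps gives $\sum_{q\in\Z}F_t(q)\leq t\mu$. Together with (A1) and $\Ah^0(v)\subseteq\Ah^0(0.5)\subseteq\Z$, this yields
\begin{equation}
0\leq N_t(v)\leq N_t(0.5)\leq\mu=\frac{p_0-t\mu}{L-t+1}\leq c_t^0.
\label{eq:chain}
\end{equation}
Hence, the $t$th summand in~\eqref{eq:A2} is at least $N_t(v)$; if $N_t(0.5)=0$, both are zero. Telescoping over $t$ and using~\eqref{eq:penalty},
\begin{equation*}
\Vh'(v)\geq\sum_{t=1}^{T}N_t(v)
=\sum_{j\in\Ah^0(v)}\!F_T(j)\geq\sum_{j\in\Ah^0(v)}\!\PhiN_T(j).
\end{equation*}
Insert this into~\eqref{eq:Vhat} and drop the nonnegative terms of the active variables to obtain
\begin{equation*}
\Vh(v)\geq\sum_{j\in\Ah^0(v)}\big(1-\PhiN_T(j)+\PhiN_T(j)\big)=V(v).
\end{equation*}
Thus, $\FDP(v)\leq\widehat{\FDP}(v)$. Finally, $\Ah(\nu)$, and with it $\widehat{\FDP}(\nu)$, is constant on some interval $[v,v+\delta)$ with $\delta>0$. The infimum in~\eqref{eq:v} is therefore attained, i.e., $\widehat{\FDP}(v)\leq\alpha$.
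\end{proof}

\subsection{Consequences}
\begin{enumerate}
\item \textit{Other penalties.} The groups enter the proof only through~\eqref{eq:penalty}. It therefore applies to every group design, including those in~\cite{da}. For $\Psi_t\equiv1$, the two readings coincide, and we obtain Theorem~1 in~\cite{trex} for \textit{LARS} without its Assumption~2.

\item \textit{Calibrated parameters.} The proof treats each realization separately. It remains valid when $(\rthr,T,L)$ is chosen from the data, as in the tracking algorithm of~\cite{tracking}, provided that (A1) and (A2) hold at the chosen values. Optional stopping in $\nu$ does not cover this choice.

\item \textit{Transfer of (A1).} If $\Psi_t(j)$ is the same for $t=1,\ldots,T$, then (A1) for $\Phi$ gives $0\leq\Delta\PhiN_t(j)\leq\Delta\Phi_t(j)$ for $j\in\Z$, and hence (A1) for $\PhiN$. This is always the case for $T=1$. It can be enforced for every $T$ by using $\Psi_T$ in all steps of~\eqref{eq:Vprime}, which leaves the sets $\Ah(\nu)$ unchanged.

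\item \textit{Approximate validity.} An almost sure bound on the FDP shows that the assumptions of~\cite{trex} are strong idealizations. Suppose that the bound $\mu$ in (A1) is replaced by $\kappa c_t^0$ for a random $\kappa\geq1$. Each summand in~\eqref{eq:A2} is then at least $N_t(v)/\kappa$, and the same proof gives $\FDR\leq\alpha\,\mathbb{E}[\kappa]$.
\end{enumerate}

\section{Why the Assumptions Are Needed}
\label{sec:counter}
The following examples are not part of the proof of Theorem~\ref{thm:main}. They only delimit what can be proved. In both, $K\to\infty$, and $\e_1,\e_2,\ldots$ denote centered orthonormal vectors in $\mathbb{R}^n$.

\subsection{The Statement Without Assumptions}
Simulations in~\cite{adaptive} show that the FDR of the dependency-aware selector grows with the dependence among the predictors. In the next example, a null stock resembles the index more than either of its constituents does.

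\begin{prop}
\label{prop:literal}
Let $n=60$, $p=4$, $(\rthr,T,L)=(0.75,1,100)$, and $\alpha=0.05$. There is a linear model of full column rank for which the selector with \textit{LARS} has $v=0.5$ and $\Vh'(v)>0$ almost surely, but $\FDR=1$.
\end{prop}

\begin{proof}
Let $\x_1=\e_1$, $\x_2=\e_2$, and
\begin{gather*}
\x_3=(2\e_1+2\e_2+\e_3)/3,\quad \x_4=(4\x_3+3\e_4)/5,\\
\y=0.6\,\x_1+0.4\,\x_2+\beps,
\end{gather*}
where $\beps$ is uniformly distributed on the centered vectors of squared norm $0.48$ that are orthogonal to $\e_1,\ldots,\e_4$. Then $\Z=\{3,4\}$ and $\|\y\|_2=1$. Only the pair $(\x_3,\x_4)$ has a correlation of at least $0.75$. Hence, $\Gr(3)=\{4\}$ and $\Gr(1)=\Gr(2)=\varnothing$. Variables $1$ and $2$ thus have the penalty factor $1/2$ and are never selected.

The correlations of $\x_1,\ldots,\x_4$ with $\y$ are $0.6$, $0.4$, $2/3$, and $8/15$. So $\x_3$ enters first, unless a dummy has an absolute correlation of at least $2/3$ with $\y$. A standardized dummy is uniform on the unit sphere of a $59$-dimensional space. For a uniform unit vector in $\mathbb{R}^m$, the inner product with a fixed unit vector is at least $s\in[0,1)$ with probability at most $\exp(-ms^2/2)$~\cite[Lemma~2.2]{ball}. A union bound gives
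\begin{equation*}
\Phi_1(3)\geq1-200\exp(-118/9)>0.999.
\end{equation*}

Until $\x_4$ or a dummy enters, the residual $\res$ lies in $\beps+\operatorname{span}(\x_1,\x_2,\x_3)$, so that $\x_4^\top\res=0.8\,\x_3^\top\res$. \textit{LARS} includes a column only when its absolute inner product with $\res$ is maximal. For $\x_4$, this forces the maximum to be zero. Then $\res=\beps$, and $\beps$ is orthogonal to all dummies, which has probability zero. Hence, $\Phi_1(4)=0$.

It follows that $\PhiN_1(3)>0.999/1.001>0.998$ and $\Ah(0.5)=\{3\}$. Moreover, $\Vh'(0.5)=c_1\in[0.02,0.04]$, so $\widehat{\FDP}(0.5)<0.042$. Thus, $v=0.5$, and the only selected variable is null.
\end{proof}

Here, (A2) holds under both readings, because it reduces to $c_1\geq c_1^0$. So (A1) cannot be omitted.

\subsection{Assumptions on the Unpenalized Selector}
The assumptions in~\cite{trex} do not automatically survive penalization, because $\PhiN_t(j)$ can decrease in $t$ when a neighbor of $j$ catches up. The forward selection rule below is artificial. Its purpose is to show that FDR control does not follow from those assumptions alone.

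\begin{prop}
\label{prop:transfer}
Let $(\rthr,T,L)=(0.5,2,4)$ and $\alpha=0.15$. There are a model and a forward selection rule that never drops variables such that
\begin{enumerate}
\item the null counts are i.i.d., negative hypergeometric, and independent of $\y$,
\item $V(\nu)$ is stochastically dominated by the count at step $T$, with and without penalization,
\item \eqref{eq:A2} is an equality for $F=\PhiN$, and also for the unpenalized selector, and
\item $\Vh'(v)>0$ whenever a variable is selected,
\end{enumerate}
but $\FDR=1/2$.
\end{prop}

\begin{proof}
Let $\y$ be standard normal noise. All variables are then null, which gives~3). Take $n>p$, $\x_3=(2\e_1+2\e_2+\e_3)/3$, and $\x_j=\e_j$ for $j\neq3$. Then $\Gr(1)=\Gr(2)=\{3\}$.

In each experiment, place the four dummies uniformly at random among the $p+4$ positions of the path. This gives~1), however the free positions are filled. The first two dummies cut the path into three segments. Let $E$ be the event that each segment has at least three free positions, and fix $p\geq16$ so large that $\mathbb{P}(E)\geq0.99$.

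If $y_1\leq0$, fill the free positions uniformly at random. Then $\Phi_2\equiv0.4$, and nothing is selected.

If $y_1>0$, do the same outside $E$. On $E$, first assign variables $1,2,3$ to segments at random, and then fill the remaining positions uniformly. Since $\mathbb{P}(E^c)\leq0.01$, the assignment can be chosen to realize any overall segment probabilities that are all at least $0.01$. For $\theta\in[0.01,0.75]$, we can therefore arrange
\begin{equation*}
\begin{array}{c|cc|cc}
j&\Phi_1(j)&\Phi_2(j)&\PhiN_1(j)&\PhiN_2(j)\\\hline
1&0.98&0.99&a&0.9\\
2&\theta&0.76&z&4/7\\
3&0.01&0.09&\leq0.01&\leq0.09
\end{array}
\end{equation*}
where $a=98/103$ and $z=\theta/(2.01-\theta)$. The range of $z$ contains $[0.1,0.59]$. By symmetry, all $j>3$ have $\Phi_2(j)\leq0.4p/(p-3)<0.5$. Thus, with and without penalization, $V(\nu)\leq2$, and $V(\nu)=0$ with probability at least $1/2$. The null count at step $2$ exceeds $2$ on $E$, which gives~2).

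It remains to choose $\theta$ for the case $y_1>0$. From $0\leq\sum_q\PhiN_t(q)\leq tp/5$, we get $c_1,c_2\in[p/5,p/3]$. Let $b\coloneqq a-0.9\approx0.051$ and $0.1\leq z<4/7-b\approx0.520$. For $\nu<4/7$, we have $\Ah(\nu)=\{1,2\}$ and $\widehat{\FDP}(\nu)\geq(c_1+c_2)/2>1$. At $\nu=4/7$, only variable $1$ is selected, and
\begin{equation*}
\Vh'(4/7)=c_1\,\frac{a}{a+z}-c_2\,\frac{b}{4/7-b-z}.
\end{equation*}
This expression is continuous in $z$. It exceeds $0.9p/5-0.13p/3>1$ at $z=0.1$ and tends to $-\infty$ as $z\uparrow4/7-b$. Choose $z$ such that it equals $0.05$. Then $\widehat{\FDP}(4/7)=0.1+0.05=\alpha$ and $v=4/7$, which gives~4). The FDP equals one if $y_1>0$ and zero otherwise.
\end{proof}

In this example, (A1) holds for $F=\Phi$ and (A2) holds for $F=\PhiN$. So (A2) cannot be omitted for $F=\Phi$, and the two readings cannot be mixed in this way.

\section{Conclusion}
\label{sec:conclusion}
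FDR control for the \textit{T-Rex} selector with NN penalization has been reduced to the inequalities~\eqref{eq:chain} and a telescoping sum. Under (A1) and (A2), the FDP estimator bounds the FDP in almost every realization, so neither martingale theory nor stochastic dominance is required. The guarantee fails without assumptions, and it does not follow from assumptions on the unpenalized selector alone. Whether (A1) and (A2) hold approximately for stock returns remains an empirical question.

\end{document}
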